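# Exact error distributions for the mean of bounded random variables with the optimal number of samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gamma Bernoulli Approximation Scheme (GBAS) estimates the mean of a $[0,1]$ random variable with a relative error whose distribution is known exactly, but it gains nothing from a small variance. Methods that adapt to the variance lose the known distribution. This work obtains both properties at once. An explicit unbiased estimate is built whose relative error has one fixed distribution for every input distribution on $[0,1]$, and whose average number of samples is, to first order, the number suggested by the Central Limit Theorem. For absolute error, all distributions that can be produced exactly at a cost proportional to the variance are identified, together with the optimal constant for each. Every Student $t$ distribution is attainable with constant one, so the conclusion of Stein's two-stage theorem holds for all bounded data. The normal distribution is not attainable at such a cost.

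## 1 Introduction

Let $X_1,X_2,\ldots$ be a stream of independent, identically distributed (iid) random variables in $[0,1]$. Their distribution is unknown, as are their mean $\mu$ and variance $\sigma^2$. An algorithm reads $X_1,\ldots,X_T$, where $T$ is an almost surely finite stopping time, and returns an estimate $\hat\mu$. Draws from known distributions are free, and the running time is $\mathbb E(T)$. The algorithm is an *$(\epsilon,\delta)$-randomized approximation scheme* (ras) if $\mathbb P(|\hat\mu/\mu-1|>\epsilon)\le\delta$ whenever $\mu>0$.

Throughout, $N$ is a standard normal, $z$ is defined by $\mathbb P(|N|>z)=\delta$, and $\mathsf{Gamma}(k,\lambda)$ has shape $k$ and rate $\lambda$. If the Central Limit Theorem (CLT) were exact and $\sigma/\mu$ were known, an ras would need $z^2\sigma^2/(\epsilon\mu)^2$ samples.

Dagum, Karp, Luby, and Ross [4] gave an ras whose running time has the optimal order $\max(\sigma^2,\epsilon\mu)(\epsilon\mu)^{-2}\ln(2/\delta)$. The rules of Chow and Robbins [3] and Nádas [12] reach the CLT constant, but their failure probability is correct only in the limit. For a fixed sample size, Gaffke's interval has at least the nominal coverage and asymptotically the CLT width [11]. For all of these methods, the distribution of the error depends on the unknown distribution of the stream.

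Two earlier methods do have a known error distribution. Stein's two-stage procedure [13] gives an error that is exactly a prescribed multiple of a Student $t$ variable, but it needs normal data. The other is due to Huber [6].

**GBAS**$(k)$

1. Declare the $i$th sample a success with probability $X_i$. Read samples until there are $k$ successes.
2. Let $M$ be a sum of iid rate 1 exponentials, one for each sample read. Return $(k-1)/M$.

Here $M\sim\mathsf{Gamma}(k,\mu)$ and $\mathbb E(T)=k/\mu$. Since the law of $\mu M$ is known, a single run gives an unbiased estimate and exact confidence intervals at every level. However, it takes about $\mu/\sigma^2$ times as many samples as the CLT suggests.

For a Bernoulli stream of mean $p$, this ratio is $1/(1-p)$. Huber [8] proposed recovering it by following GBAS with a second, negative binomial stage, but then the law of the error depends on $p$ again. In fact, no algorithm can keep the error law of GBAS and run faster (Theorem 5.3). With a different law, the conflict disappears for all bounded streams.

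**Theorem 1.1.** *Let $k\ge5$ be an integer and $c>0$. For every distribution on $[0,1]$ with $\mu>0$, the algorithm* two_stage_gamma$(k,c)$ *of Section 3 returns an unbiased estimate with*
$$\frac{\hat\mu}{\mu}-1\sim c\,\frac{G_1-G_2}{G_3},\qquad G_1,G_2,G_3\text{ iid }\mathsf{Gamma}(k,1),$$
*and*
$$\mathbb E(T)\le\frac{k(k+1)}{2(k-4)}\cdot\frac{\sigma^2}{c^2\mu^2}+\frac k\mu\left(1+\frac{30}c\right).$$

**Theorem 1.2.** *Let $\epsilon,\delta\in(0,1)$ and $\eta\in[\epsilon^2,1]$. Then $k$ and $c$ can be chosen so that every such stream has $\mathbb P(|\hat\mu/\mu-1|>\epsilon)=\delta$ and*
$$\mathbb E(T)\le(1+\eta)\frac{z^2\sigma^2}{\epsilon^2\mu^2}+\frac{340\lceil\ln(2/\delta)\rceil}{\sqrt\eta\,\epsilon\mu}.$$

Taking $\eta=1$ gives the order of [4]. Taking $\eta=\epsilon^{2/3}$ and using $\sigma^2\le\mu$ gives the CLT number plus $O(\epsilon^{-4/3}\mu^{-1}\ln(2/\delta))$. The constant $z^2$ cannot be improved by any ras, whether or not its error law is known (Theorem 5.1).

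This raises the question of which error laws are possible, and at what cost. For absolute error it can be answered completely. A *scheme for* a real random variable $Z$ is a family of algorithms, one for each $s>0$, such that $\hat\mu-\mu\sim sZ$ for every distribution on $[0,1]$. Define
$$J(Z)=\inf\left\{\mathbb E(1/V):\ Z\sim\Theta+\sqrt V\,N,\ V>0,\ (\Theta,V)\text{ independent of }N\right\},$$
with $\inf\emptyset=\infty$. When $J(Z)<\infty$, dominated convergence shows that $Z$ has a bounded, continuous, positive density $g$.

**Theorem 1.3.** *Let $Z$ be any real random variable.*

*(a) There is a scheme for $Z$ with $\mathbb E(T)=O(s^{-2})$ as $s\to0$ for every stream if and only if $J(Z)<\infty$.*

*(b) Let $A<\infty$. There is a scheme for $Z$ with $\limsup_{s\to0}s^2\mathbb E(T)\le A\sigma^2$ for every stream if and only if*
$$J(Z)\le A\qquad\text{and}\qquad\lim_{|y|\to\infty}\frac{\ln g(y)}{y^2}=0.$$
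*In that case some scheme has $\mathbb E(T)\le(J(Z)\sigma^2+o(1))/s^2$, uniformly over streams.*

The sequential Cramér–Rao inequality [15] suggests that the constant should be the Fisher information of $Z$. Table 1 shows that the true constant can be larger, and can even be infinite.

| Law of $Z$ | Fisher information | $J(Z)$ | Cost proportional to $\sigma^2$? |
|---|---|---|---|
| Student $t_d$ | $(d+1)/(d+3)$ | $1$ | yes |
| Logistic | $1/3$ | $7\zeta(3)/(2\pi^2)$ | yes |
| Normal | $1$ | $1$ | no |
| Laplace | $1$ | $\infty$ | no |

*Table 1: Examples for Theorem 1.3. The values of $J$ come from Lemma 4.4.*

**Theorem 1.4.** *Fix $d>0$. For each $s>0$ there is an algorithm with $(\hat\mu-\mu)/s\sim t_d$ for every distribution on $[0,1]$, and $\mathbb E(T)\le(\sigma^2+o(1))/s^2$. There is another with $(\hat\mu/\mu-1)/s\sim t_d$ whenever $\mu>0$, and $\mathbb E(T)\le(\sigma^2+o(1))/(\mu s)^2$. Both $o(1)$ terms are uniform over streams as $s\to0$.*

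These algorithms can be viewed as Bernoulli factories [9] with continuous output. The use of GBAS as a first stage comes from [8], and exactness is proved by the local correctness method of [7]. Lou, Bresler, and Pananjady [10] use signed kernels to turn one observation with Laplace or other known noise into one with different noise. Lemma 2.1 is in a similar spirit, although here the noise in the data is unknown.

Section 2 builds the basic algorithm, and Section 3 adds the first stage needed for relative error. Section 4 treats general error laws, Section 5 gives the lower bounds, and Section 6 concludes.

## 2 The exact algorithm

Write $\mathsf{VG}(k)$ for the law of $G_1-G_2$, where $G_1,G_2$ are iid $\mathsf{Gamma}(k,1)$. Its characteristic function is $(1+\xi^2)^{-k}$. So it is also the law of $\sqrt{2G_1}\,N$, and of a sum of $k$ Laplace variables with density $e^{-|y|}/2$.

The goal of this section is to output $\mu+bW$ with $W\sim\mathsf{VG}(k)$. The idea is to let the Laplace variables absorb the noise in the data. A disturbance of size $\alpha$ will use up a Laplace variable with probability only about $\alpha^2/2$. This is why the variance governs the cost.

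**split**$(\alpha)$, for $|\alpha|<1$

1. Set $a=\operatorname{artanh}|\alpha|$ and $\beta=\sqrt{1-\alpha^2}$. Draw $U$ uniform over $[0,1]$.
2. If $U\le\beta$, return $(S,I)=(\operatorname{sgn}(\alpha)\,a,\ 1)$.
3. Otherwise return $(S,I)=(\operatorname{sgn}(\alpha)[a-\operatorname{arcosh}(U/\beta)],\ 0)$.

**Lemma 2.1.** *For all real $\xi$, $\ \mathbb E[e^{i\xi S}(1+\xi^2)^{1-I}]=1+i\alpha\xi$.*

*Proof.* By symmetry take $\alpha\ge0$. Then $\beta e^{\pm a}=1\pm\alpha$ and $\beta\cosh a=1$. Let $L$ be an independent Laplace variable. The density of $S+IL$ is
$$\tfrac12\beta e^{-|y-a|}+\beta\sinh(a-y)\,\mathbf 1(0<y<a).$$
Checking the ranges $y<0$, $0<y<a$, and $y>a$ shows that this equals $\frac12(1+\alpha\operatorname{sgn}y)e^{-|y|}$. Taking characteristic functions gives $\mathbb E[e^{i\xi S}(1+\xi^2)^{-I}]=(1+i\alpha\xi)/(1+\xi^2)$. ∎

The main algorithm keeps a state $(x,r,b)$, which stands for the task of producing $x+b(r\mu+W)$. Once $r=0$, no more data are needed.

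**exact_mean**$(k,b)$, for $k\ge5$ and $b>0$

1. Set $x=0$ and $r=1/b$.
2. If $r=0$, draw $W\sim\mathsf{VG}(k)$ and return $x+bW$. Otherwise start a *round*. Set $n=\lceil r/(k-3)\rceil$ and $r_*=r-\min(r,n/2)$. From $3(n-1)$ new samples $Y_i,Y_i',Y_i''$ of the stream, form
$$m=\frac1n\left(\frac12+\sum_{i=1}^{n-1}Y_i\right),\qquad\lambda=1+\frac14\sum_{i=1}^{n-1}(Y_i'-Y_i'')^2.$$
3. Draw $D$ exponential with rate $\lambda$. If $D\ge r-r_*$, set $x\leftarrow x+bm(r-r_*)$, then $r\leftarrow r_*$, and go to line 2.
4. Read a new sample $X$ and draw $(S,I)$ from split$((X-m)/\lambda)$. Set $x\leftarrow x+b(mD+S)$ and $r\leftarrow r-D$. If $I=1$, go to line 3.
5. Draw $\rho>0$ with $\rho^2\sim\mathsf{Beta}(k-1,1)$. Set $b\leftarrow\rho b$ and $r\leftarrow r/\rho$, and go to line 2.

The call to split is valid because $0<m<1$ and $\lambda\ge1$.

**Theorem 2.2.** *For every distribution on $[0,1]$, the output of* exact_mean$(k,b)$ *is distributed as $\mu+bW$ with $W\sim\mathsf{VG}(k)$, and*
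$$\mathbb E(T)\le\frac{\sigma^2}{2(k-4)b^2}+\frac{30}b.$$

The output has variance $2kb^2$. So the first term is only $k/(k-4)$ times the number of samples that a sample average needs to reach the same variance. The next two subsections give the proof.

### 2.1 Running time

Put $j=k-3$ and
$$\Phi(r)=Ar^2+30r,\qquad A=\frac{(j+1)\sigma^2}{2j^2}\le\frac{\sigma^2}{2(k-4)}\le\frac18.$$
Consider a round that starts at $r$ and ends at $r'$. The claim is that
$$\mathbb E(\text{samples used in the round})+\mathbb E\,\Phi(r')\le\Phi(r).\tag{1}$$
Write $u=r/j$ and $\ell=\min(r,n/2)$, so that $n-1<u\le n$. If $n\ge2$ then $\ell=n/2$. Hence line 2 uses at most $6\ell$ samples.

*The estimates in line 2.* Let
$$H=\frac{\sigma^2+(m-\mu)^2}{2\lambda-1}.$$
Then
$$\mathbb E\lambda\le1+\sigma^2u/2,\qquad\mathbb EH\le1/n\le1/u.\tag{2}$$
The first bound is immediate. For the second, $R_i=(Y_i'-Y_i'')^2/2$ lies in $[0,1/2]$ and has mean $\sigma^2$. Let $R_n$ be one more independent copy, and put $\Sigma=1/2+R_1+\cdots+R_n\le2\lambda-1$. By exchangeability,
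$$1=\mathbb E\,\frac{1/2+nR_n}{\Sigma}\ge\left(\tfrac12+n\sigma^2\right)\mathbb E\,\frac1{2\lambda-1}.$$
Also $m$ is independent of $\lambda$, and
$$\mathbb E(m-\mu)^2=\frac{(1/2-\mu)^2+(n-1)\sigma^2}{n^2}\le\frac1{4n}.$$
These two facts give $\mathbb EH\le1/n$.

*The rest of the round.* Condition on $m$ and $\lambda$, and measure time $\tau$ by how far $r$ has fallen in this round. The samples in line 4 arrive as a Poisson process of rate $\lambda$. With $\alpha=(X-m)/\lambda$,
$$1-\sqrt{1-\alpha^2}=\frac{\alpha^2}{1+\sqrt{1-\alpha^2}}\le\frac{\alpha^2}{2-1/\lambda}.$$
So arrivals with $I=0$ have some rate $h\le H$. The round ends at the first of these or at time $\ell$, whichever comes first.

Let $\Delta$ be the number of samples read in line 4 plus $\Phi(r')-\Phi(r)$. Then
$$\mathbb E(\Delta\mid m,\lambda)=\int_0^\ell e^{-h\tau}\left[\lambda-\Phi'(r-\tau)+h\left(\mathbb E\,\Phi\!\left(\frac{r-\tau}\rho\right)-\Phi(r-\tau)\right)\right]d\tau.\tag{3}$$
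Now $\mathbb E\rho^{-2}=1+1/(j+1)$ and $\mathbb E\rho^{-1}=1+1/(2j+3)$. So the factor multiplying $h$ is at most $\sigma^2u^2/2+15u$. Next, $\tau\le(u+1)/2$ and $(j+1)(2j-1)\ge2j^2$ give
$$\Phi'(r-\tau)\ge A(2j-1)u-A+30\ge\sigma^2u+29.5.$$
Hence the bracket in (3) is at most $Q+15uH-29.5$, where
$$Q=\lambda-\sigma^2u+H\sigma^2u^2/2.$$
Since $H\ge\sigma^2/(2\lambda)$, it holds that $Q\ge(\lambda-\sigma^2u/2)^2/\lambda\ge0$. By (2), $\mathbb EQ\le1$.

Use $e^{-h\tau}\le1$ on the nonnegative terms and $e^{-h\tau}\ge1-H\tau$ on the negative one. Averaging over $m$ and $\lambda$ gives
$$\mathbb E\Delta\le\int_0^\ell\left[16-29.5\left(1-\frac\tau n\right)\right]d\tau\le\ell\left(16-\tfrac34\cdot29.5\right)\le-6\ell.$$
This pays for line 2 and proves (1).

Summing (1) over rounds yields $\mathbb E(T)\le\Phi(1/b)$, which gives the stated bound. In particular, line 5 is reached finitely often almost surely. Every round that avoids line 5 lowers $r$ by at least $\min(r,1/2)$, so the algorithm terminates.

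### 2.2 Correctness

Fix $\xi$, and attach to each state the characteristic function of its task,
$$\psi=e^{i\xi(x+br\mu)}(1+b^2\xi^2)^{-k}.$$
A *step* is one execution of line 3, together with lines 4 and 5 if they are reached. Condition on everything before a step, and put $\theta=\xi b(\mu-m)$ and $t=r-r_*$.

If $D\ge t$, the step multiplies $\psi$ by $e^{-i\theta t}$.

If $D<t$, line 4 multiplies $\psi$ by $e^{-i\theta D}e^{i\xi bS}$. Line 5 leaves $br$ unchanged. For an independent $G\sim\mathsf{Gamma}(k,1)$, the product $\rho^2G$ is $\mathsf{Gamma}(k-1,1)$, and therefore $\rho W\sim\mathsf{VG}(k-1)$. So line 5 multiplies $\psi$ by $1+b^2\xi^2$ on average. By Lemma 2.1, the mean factor given $D$ and $X$ is
$$e^{-i\theta D}\left(1+i\xi b(X-m)/\lambda\right).$$
This is linear in $X$, so its mean given $D$ is $e^{-i\theta D}(1+i\theta/\lambda)$, whatever the distribution of the stream.

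Altogether, the mean factor for one step is
$$\int_0^t(\lambda+i\theta)e^{-(\lambda+i\theta)y}\,dy+e^{-(\lambda+i\theta)t}=1.$$
Thus $\psi$ is a bounded martingale. Its initial value is the characteristic function of $\mu+bW$. Its final value is the conditional characteristic function of the output. Since the algorithm terminates, optional stopping completes the proof of Theorem 2.2. ∎

## 3 The two-stage algorithm

Relative error calls for $b$ proportional to $\mu$. GBAS supplies such a scale, up to a random factor whose law is known.

**two_stage_gamma**$(k,c)$

1. Run GBAS$(k)$ to obtain $M\sim\mathsf{Gamma}(k,\mu)$.
2. Return exact_mean$(k,c/M)$, using new samples.

*Proof of Theorem 1.1.* By Theorem 2.2, $W=(\hat\mu-\mu)M/c$ has law $\mathsf{VG}(k)$ and is independent of $M$. So $\hat\mu/\mu-1=cW/(\mu M)$ has the stated law, which has mean zero. The first stage costs $k/\mu$. For the second, insert $\mathbb EM=k/\mu$ and $\mathbb EM^2=k(k+1)/\mu^2$ into Theorem 2.2. ∎

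The estimate can be negative. If this matters, $|\hat\mu|$ divided by a known constant is also unbiased, and its relative error also has a known law.

### 3.1 Choosing the parameters

*Proof of Theorem 1.2.* Let $l=\lceil\ln(2/\delta)\rceil$ and $k=\lceil20l/\eta\rceil$. Let $q$ solve $\mathbb P(|G_1-G_2|/G_3>q)=\delta$, and set $c=\epsilon/q$. The failure probability is then exactly $\delta$, and it remains to bound $q$.

Let $\Psi(y)=\mathbb P(|N|>y)$. From $\Psi(z)\le e^{-z^2/2}$ it follows that $z^2+1\le2l$. By Mills' inequality, $a=-z\Psi'(z)/\Psi(z)$ lies in $(0,z^2+1]$. Since $\Psi$ is log-concave,
$$\Psi(zt)\le\delta e^{-a(t-1)}\le\delta t^{-a}\qquad(t>0).$$
Now $(G_1-G_2)/G_3\sim RN$ with $R=\sqrt{2G_1}/G_3$. Hence $\mathbb P(R|N|>y)\le\delta(z/y)^a\,\mathbb ER^a$. As $a\le2l$, this is at most $\delta$ when $y=z(\mathbb ER^{2l})^{1/(2l)}$. The gamma moments satisfy $\mathbb EG_1^l\le(k+l)^l$ and $\mathbb EG_3^{-2l}\le(k-2l)^{-2l}$. Therefore
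$$q^2\le\frac{2z^2(k+l)}{(k-2l)^2}.$$

With $x=l/k\le\eta/20$,
$$\frac{k(k+1)q^2}{2(k-4)}\le\frac{z^2(1+x)^2}{(1-4x)(1-2x)^2}\le\frac{z^2}{1-10x}\le(1+\eta)z^2.$$
Also $k\le21l/\eta\le21l/(\epsilon\sqrt\eta)$, and $(kq)^2\le4lk(1+x)/(1-2x)^2$ gives $kq\le10.5\,l/\sqrt\eta$. So $k(1+30/c)\le336\,l/(\epsilon\sqrt\eta)$. Substituting into Theorem 1.1 finishes the proof. ∎

## 4 Other error distributions

To reach a general $Z$, write it as a mixture of normals and replace each normal by a scaled $\mathsf{VG}(k)$ with $k$ large. This leaves a small remainder, which will be filled in by a slower method.

Let $\phi_v$ be the normal density with mean $0$ and variance $v$. Extend $J$ to functions by letting $J(f)$ be the infimum of $\int v^{-1}d\nu$ over finite positive measures $\nu$ on $\mathbb R\times(0,\infty)$ with
$$f(y)=\int\phi_v(y-x)\,\nu(dx,dv).$$
Call such a $\nu$ a *representation* of $f$. Then $J$ is positively homogeneous and countably subadditive, and $J(f)<\infty$ implies $f\ge0$.

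### 4.1 A slower method

The next lemma uses the Poisson coin of [2], in the manner of the exponential Bernoulli race of [5].

**Lemma 4.1.** *A normal variable with mean $\mu$ and variance $v$ can be drawn exactly using at most $3+3/v$ samples on average. Consequently, let $\nu$ represent $f$ and let $Z$ have density $f/\int f$. Then $\mu+sZ$ can be drawn exactly with*
$$\left(\int f\right)\mathbb E(T)\le3\int f+\frac3{s^2}\int v^{-1}d\nu.$$

*Proof.* Propose $y$ from the density proportional to $\phi_1(y)e^{y^+}$, where $y^+=\max(y,0)$. Read a Poisson number of samples with mean $|y|$. Accept with probability $\prod X_i$ if $y>0$, and with probability $\prod(1-X_i)$ otherwise. Repeat until acceptance.

Given $y$, the acceptance probability is $e^{\mu y-y^+}$. So the result is normal with mean $\mu$ and variance 1. The expected total number of samples is
$$e^{-\mu^2/2}\int|y|\phi_1(y)e^{y^+}dy\le\phi_1(0)+e^{1/2}\,\mathbb E(1+N)^+<3.$$
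Average $\lceil1/v\rceil$ such draws, and add independent normal noise to bring the variance up to $v$.

For the last claim, draw $(x,v)$ from the normalized $\nu$, and add $sx$ to a normal of mean $\mu$ and variance $s^2v$. ∎

This proves sufficiency in Theorem 1.3(a).

### 4.2 Absorbing small errors

For $\gamma>0$ and $e\in C^4(\mathbb R)$, let $\|e\|_\gamma=\max_{0\le i\le4}\sup_y\exp(\gamma y^2)|e^{(i)}(y)|$.

**Lemma 4.2.** *Let $g$ be a probability density with $J(g)<\infty$ and $\ln g(y)=o(y^2)$. For every $\gamma>0$, all $e$ with $\|e\|_\gamma$ small enough satisfy $J(g+e)\le J(g)+3$.*

*Proof.* Put $B=J(g)+1$, and fix a representation $\nu$ of $g$ with $\int v^{-1}d\nu\le B$.

First suppose that $e$ has compact support, that $g\ge a$ on this support for some $a\in(0,1]$, and that
$$|e^{(i)}|\le a^5/(16B^3)\qquad(0\le i\le4).\tag{4}$$
Set $v_0=a^2/(2B^2)\le1/2$. For $0\le u\le v_0$ define
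$$g_u(y)=\int_{v\ge2v_0}\phi_{v-u}(y-x)\,\nu(dx,dv),$$
so that $\phi_u*g_u=g_0$ and $\int g_u\le1$.

The components with $v<2v_0$ contribute at most $\sqrt{2v_0}\,B/\sqrt{2\pi}\le a/2$ to $g$. So $g_0\ge a/2$ on the support of $e$. When $v\ge2v_0$, the bounds $v/2\le v-u\le v$ give $\phi_{v-u}\ge\sqrt{2\pi v}\,\phi_v^2$. By Cauchy–Schwarz, on the support of $e$,
$$g_u\ge\sqrt{4\pi v_0}\;g_0^2\ge a^3/(2B).\tag{5}$$

By the heat equation, the derivative of $\phi_u*(e-\frac u2e'')$ in $u$ is $-\frac u4\phi_u*e^{(4)}$. Integrate this over $[0,v_0]$ and put $\theta=(v_0+v_0^2)/2<1$ to get
$$\theta g_0+e=\phi_{v_0}*\left[\tfrac{v_0}2g_{v_0}+e-\tfrac{v_0}2e''\right]+\int_0^{v_0}u\,\phi_u*\left[g_u+\tfrac14e^{(4)}\right]du.$$
By (4) and (5), each bracket lies between zero and twice its first term. The right side is therefore a representation, and it shows that $J(\theta g_0+e)\le1+2v_0\le2$. The function $g-\theta g_0$ has a representation dominated by $\nu$. Hence $J(g+e)\le B+2$.

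For general $e$, take a smooth $\chi$ supported in $[-1,1]$ with $\sum_{n\in\mathbb Z}\chi(y-n)=1$. Let $p_n=2^{-|n|}/3$ and $e_n=e\,\chi(\cdot-n)/p_n$. Then $g+e=\sum_np_n(g+e_n)$.

The derivatives of $e_n$ of orders 0 to 4 are at most $C\|e\|_\gamma\exp(-\gamma n^2/2)$, where $C$ depends only on $\gamma$ and $\chi$. On the other hand, $a_n=\min(1,\min_{[n-1,n+1]}g)$ is positive and $\ln a_n=o(n^2)$. So if $\|e\|_\gamma$ is small enough, every $e_n$ satisfies (4) with $a=a_n$. Subadditivity finishes the proof. ∎

### 4.3 The general scheme

**Theorem 4.3.** *Suppose $J=J(Z)<\infty$ and $\ln g(y)=o(y^2)$. For each $\beta>0$ there are a constant $C_\beta$ and a scheme for $Z$ such that, for all streams and all $s>0$,*
$$\mathbb E(T)\le(J\sigma^2+\beta)/s^2+C_\beta.$$

Letting $\beta$ tend to zero slowly with $s$ gives sufficiency and the last claim in Theorem 1.3(b).

*Proof.* Fix $\eta\in(0,1/2)$. Choose a representation $\nu$ of $g$ with $\int v^{-1}d\nu\le J+\eta$, and a compact $K\subset\mathbb R\times(0,\infty)$ with $\int_{K^c}v^{-1}d\nu\le\eta$. Let $g_K$ be the part of the mixture coming from $K$.

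Let $g_{K,k}$ be the same mixture with $N$ replaced by $W/\sqrt{2k}$, where $W\sim\mathsf{VG}(k)$. The characteristic functions $(1+\xi^2/(2k))^{-k}$ decrease to $e^{-\xi^2/2}$. By Fourier inversion and dominated convergence, $g_{K,k}\to g_K$ uniformly as $k\to\infty$, together with the first four derivatives.

For $R\ge1/\eta$, define
$$w(y)=\sqrt{1-1/R}\,\exp\left(-\frac{y^2}{2R^2}\right),\qquad f=g-(1-\eta)\,w\,g_{K,k}.$$
Then
$$f=(1-\eta)(g-g_K)+\tfrac\eta2(g+e_1)+\tfrac\eta2(g+e_2),$$
where
$$e_1=\frac{2(1-\eta)}\eta(1-w)g_K,\qquad e_2=\frac{2(1-\eta)}\eta\,w\,(g_K-g_{K,k}).$$

Because $K$ is compact, $\|g_K\|_{2\gamma}<\infty$ for some $\gamma>0$. As $R\to\infty$, the function $1-w$ and its first four derivatives stay bounded and tend to zero locally uniformly. So $\|e_1\|_\gamma\to0$. Fix $R$ large enough that Lemma 4.2 applies to $e_1$.

With $R$ fixed, $\|e_2\|_{1/(4R^2)}\to0$ as $k\to\infty$. Fix $k$ large enough that Lemma 4.2 applies to $e_2$ and $k/(k-4)\le1+\eta$. Then $f\ge0$ and
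$$J(f)\le\eta+\eta(J+3)<\eta(J+5).$$
None of these choices depends on $s$ or on the stream. The algorithm is as follows.

**general_error**$(s)$

1. With probability $\eta$, go to line 4. Otherwise draw $(x,v)\sim\nu$, and go to line 4 if $(x,v)\notin K$.
2. Let $Y$ be $sx$ plus the output of exact_mean$(k,s\sqrt{v/(2k)})$. Using Lemma 4.1 and new samples, draw $Y'$ normal with mean $\mu$ and variance $Rs^2$.
3. With probability $\exp\left(-(Y-Y')^2/[2s^2(R^2-R)]\right)$, return $Y$.
4. Using Lemma 4.1 and new samples, return a draw of $\mu+sZ'$, where $Z'$ has density $f/\int f$.

Given $(Y-\mu)/s=y$, a Gaussian integral shows that line 3 returns with probability $w(y)$. So line 3 contributes $(1-\eta)w\,g_{K,k}=g-f$ to the density of $(\hat\mu-\mu)/s$. Line 4 is therefore reached with probability $\int f$, and it contributes $f$. The total density is $g$.

By Theorem 2.2 and Lemma 4.1,
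$$\mathbb E(T)\le\frac{(1+\eta)(J+\eta)\sigma^2+3\eta+3\eta(J+5)}{s^2}+\frac Cs+6,$$
where $C$ depends only on $k$ and $K$. Use $C/s\le\eta/s^2+C^2/(4\eta)$ and $\sigma^2\le1/4$, and take $\eta$ small in terms of $\beta$. ∎

### 4.4 Student's distribution

**Lemma 4.4.** *Let $Z=\sqrt VN$, with $V>0$ independent of $N$, have characteristic function $\varphi$. Then*
$$J(Z)=\mathbb E(1/V)=\int_0^\infty\xi\varphi(\xi)\,d\xi.$$
*If this is finite and $V$ is unbounded, then $\ln g(y)=o(y^2)$.*

*Proof.* If also $Z\sim\Theta+\sqrt{V'}N$, then $\mathbb Ee^{-\xi^2V/2}=\varphi(\xi)\le\mathbb Ee^{-\xi^2V'/2}$. Multiply by $\xi$ and integrate over $(0,\infty)$ to get the first claim.

If $V$ is unbounded, then for every $v$ the components with variance at least $v$ give $g(y)\ge c_ve^{-y^2/(2v)}$ with $c_v>0$. Since $g$ is bounded, the second claim follows. ∎

All four laws in Table 1 have this form [1].

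*Proof of Theorem 1.4.* For $t_d$, take $1/V=\chi^2_d/d$, which has mean 1. The first claim then follows from Lemma 4.4 and Theorem 4.3.

For the second, fix an integer $k>d/2$. Let $B\sim\mathsf{Beta}(d/2,k-d/2)$ and $Z=N\sqrt{d/(2B)}$. By Lemma 4.4, Theorem 4.3 applies with $J(Z)=1/k$.

Run GBAS$(k)$ on the stream of products $X_{2i-1}X_{2i}$. This yields $M\sim\mathsf{Gamma}(k,\mu^2)$ at cost $2k/\mu^2$. Then run the scheme for $Z$ at scale $s/\sqrt M$. With $G=\mu^2M$, the product $2BG$ is $\chi^2_d$, so
$$(\hat\mu/\mu-1)/s\sim N\sqrt{d/(2BG)}\sim t_d.$$
The running time is at most $(\sigma^2+k\beta)/(\mu s)^2+(C_\beta+2k)/\mu^2$. Let $\beta$ tend to zero slowly with $s$. ∎

## 5 Lower bounds

Write $\mathbb E_p$ for expectation under a Bernoulli stream of mean $p$. The first bound uses a Bayesian argument of the kind that Stein and Wald [14] applied to normal data.

**Theorem 5.1.** *Let $s_i\to0$, and let $(T_i,\hat\mu_i)$ be algorithms for Bernoulli streams.*

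*(a) If $\hat\mu_i-p\sim s_iZ$ for all $i$ and all $p\in(0,1)$, then $\limsup_is_i^2\,\mathbb E_p(T_i)\ge J(Z)\,p(1-p)$ for almost every $p$.*

*(b) If the $i$th algorithm is an $(s_i,\delta)$-ras, then $\limsup_is_i^2\,\mathbb E_p(T_i)\ge z^2(1-p)/p$ for almost every $p$.*

*Proof.* Let $\kappa(p)=1$ in case (a) and $\kappa(p)=p$ in case (b). Suppose that $0<A<\infty$ and
$$\limsup_is_i^2\kappa(p)^2\,\mathbb E_p(T_i)\le A\,p(1-p)\tag{6}$$
for all $p$ in a Borel set $E$ of positive measure. It suffices to show that $A\ge J(Z)$ in case (a) and $A\ge z^2$ in case (b). Reading extra samples so that $T_i\ge1/s_i$ does not affect (6).

Draw $p$ uniformly from $(0,1)$. Let $\mathcal F_n$ be generated by the auxiliary randomness and the first $n$ samples. Given $\mathcal F_n$, $p$ has a beta distribution, with mean $p_n$ and variance $v_n$, say. Almost surely, $p_n\to p$ and $nv_n\to p(1-p)$. Both beta parameters tend to infinity, so the standardized beta distribution function tends uniformly to the normal one.

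From now on condition on $p\in E$. This restricts the beta law to $E$. By martingale convergence $\mathbb P(p\in E\mid\mathcal F_n)\to1$ almost surely on this event, so the normal limit is unchanged. All of these limits hold along $n=T_i$, since $T_i\to\infty$. Therefore
$$Z_i:=\frac{\hat\mu_i-p}{s_i\kappa(p_{T_i})}=\Theta_i+\frac{N_i}{\sqrt{\tau_i}},\qquad N_i=\frac{p_{T_i}-p}{\sqrt{v_{T_i}}},\qquad\tau_i=\frac{s_i^2\kappa(p_{T_i})^2}{v_{T_i}}.$$
Here $(\Theta_i,\tau_i)$ is $\mathcal F_{T_i}$-measurable. The distribution function of $N_i$ given $\mathcal F_{T_i}$ tends uniformly to that of $N$, almost surely.

Let $F$ be bounded, continuous, nondecreasing, and concave on $[0,\infty)$. Almost surely, $\tau_i=(1+o(1))s_i^2\kappa(p)^2T_i/[p(1-p)]$. Jensen's inequality given $p$, followed by (6) and the reverse Fatou lemma, yields
$$\limsup_i\mathbb EF(\tau_i)\le F(A).\tag{7}$$
For $K>0$, the function $F_K(t)=\mathbb P(N^2\le K^2t)$ is of this kind. Among intervals of a given length, the centered one has the most normal mass. So
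$$\mathbb P(|Z_i|\le K\mid\mathcal F_{T_i})\le F_K(\tau_i)+o(1).\tag{8}$$

In case (b), $\liminf_i\mathbb P(|Z_i|\le K)\ge1-\delta$ for every $K>1$. By (7) and (8), $F_K(A)\ge1-\delta$. Letting $K\downarrow1$ gives $A\ge z^2$.

In case (a), $Z_i\sim Z$. Applying (7) to $F(t)=\min(t,L)$ gives $\limsup_i\mathbb P(\tau_i\ge L)\le A/L$. By (8),
$$\limsup_i\mathbb P(\tau_i\le t)\le\mathbb P(|Z|>K)+F_K(t).$$
Thus $(\tau_i)$ is tight in $(0,\infty)$, and so $(\Theta_i)$ is tight in $\mathbb R$. Along a subsequence, $(\Theta_i,\tau_i,N_i)$ converges in distribution to $(\Theta,\tau,N)$, with $N$ independent of $(\Theta,\tau)$. Then $Z\sim\Theta+N/\sqrt\tau$, and $\mathbb E\min(\tau,L)\le A$ for all $L$. Hence $J(Z)\le\mathbb E\tau\le A$. ∎

This proves that the conditions on $J(Z)$ in Theorem 1.3 are necessary. The next result handles the tail condition and completes the proof of that theorem.

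**Theorem 5.2.** *If a scheme for $Z$ has $\limsup_{s\to0}s^2\mathbb E(T)\le A\sigma^2$ for every stream, where $A<\infty$, then $\ln g(y)=o(y^2)$.*

*Proof.* By Theorem 5.1, $J(Z)<\infty$, so $g$ is bounded and continuous. Choose $K$ with $\mathbb P(|Z|\le K)\ge3/4$. Fix a distribution $P$ on $[0,1]$ with mean $1/2$ and variance $\sigma^2$.

Given $|y|\ge K$, run the scheme with $s=1/(8|y|)$. Put $n=\lceil4\,\mathbb E_P(T)\rceil$ and $Y=(\hat\mu-1/2)/s$. By Markov's inequality,
$$\mathbb P_P(|Y|\le K,\ T\le n)\ge1/2.$$

For $|t|\le2|y|$, let $Q$ be the equal mixture of $P$ and the point mass at $1/2-2st\in[0,1]$. Its mean is $1/2-st$, so $Y\sim Z-t$ under $Q$. Since $Q\ge P/2$, every interval $I$ satisfies
$$\mathbb P_P(Y\in I,\ T\le n)\le2^n\,\mathbb P_Q(Y\in I)=2^n\int_{I+t}g.$$
Cut $[-K,K]$ into short intervals $I$, and for each one choose $t$ so that $y\in I+t$. Sum over the intervals and let their lengths tend to zero. The result is $1/2\le2^n\cdot2K\,g(y)$.

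Since $n\le(256A\sigma^2+o(1))y^2$, it follows that
$$\liminf_{|y|\to\infty}\frac{\ln g(y)}{y^2}\ge-256A\sigma^2\ln2.$$
Finally, $\sigma$ can be taken arbitrarily small. ∎

The last bound shows why the error law of GBAS had to be replaced.

**Theorem 5.3.** *An algorithm whose output has the same distribution as that of* GBAS$(k)$ *for all $p\in(0,1)$ has $\mathbb E_p(T)\ge k/p$ for all such $p$.*

*Proof.* Assume $\mathbb E_p(T)<\infty$. By Wald's identity, the relative entropy between the laws of a run under $p$ and under $q$ is $\mathbb E_p(T)$ times that of one sample. It is at least the relative entropy between the outputs, which is that between $\mathsf{Gamma}(k,p)$ and $\mathsf{Gamma}(k,q)$. So
$$\mathbb E_p(T)\left[p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}\right]\ge k\left[\ln\frac pq+\frac qp-1\right].$$
Divide by $\ln(1/q)$ and let $q\to0$. ∎

## 6 Conclusion

For the mean of a bounded random variable, an exactly known error distribution costs nothing to first order. The algorithm two_stage_gamma is unbiased, gives exact intervals at all levels, and attains the CLT constant. The constants 30 and 340 in its lower order terms have not been optimized.

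For absolute error, a law can be produced at a cost proportional to the variance precisely when it is a mixture of normals with finite mean precision and its tails are heavier than those of every normal. The best constant is the least such mean precision, $J(Z)$. This general result counts only samples from the stream, and no bound is claimed on the arithmetic needed to draw from the remainder $f$. For relative error, the gamma ratio and Student laws were obtained here, and the full classification remains open.

## References

[1] D. F. Andrews and C. L. Mallows. Scale mixtures of normal distributions. *J. Roy. Statist. Soc. Ser. B*, 36:99–102, 1974.

[2] A. Beskos, O. Papaspiliopoulos, and G. O. Roberts. Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli*, 12:1077–1098, 2006.

[3] Y. S. Chow and H. Robbins. On the asymptotic theory of fixed-width sequential confidence intervals for the mean. *Ann. Math. Statist.*, 36:457–462, 1965.

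[4] P. Dagum, R. Karp, M. Luby, and S. Ross. An optimal algorithm for Monte Carlo estimation. *SIAM J. Comput.*, 29:1484–1496, 2000.

[5] S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. In *Proc. 49th ACM Symposium on Theory of Computing*, 2017.

[6] M. Huber. A Bernoulli mean estimate with known relative error distribution. *Random Structures Algorithms*, 50:173–182, 2017.

[7] M. Huber. Designing perfect simulation algorithms using local correctness. arXiv:1907.06748, 2019.

[8] M. Huber. Tight relative estimation in the mean of Bernoulli random variables. arXiv:2210.12861, 2022.

[9] M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, 4:213–219, 1994.

[10] M. Lou, G. Bresler, and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.

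[11] J. Ming, A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.

[12] A. Nádas. An extension of a theorem of Chow and Robbins on sequential confidence intervals for the mean. *Ann. Math. Statist.*, 40:667–671, 1969.

[13] C. Stein. A two-sample test for a linear hypothesis whose power is independent of the variance. *Ann. Math. Statist.*, 16:243–258, 1945.

[14] C. Stein and A. Wald. Sequential confidence intervals for the mean of a normal distribution with known variance. *Ann. Math. Statist.*, 18:427–433, 1947.

[15] J. Wolfowitz. The efficiency of sequential estimates and Wald's equation for sequential processes. *Ann. Math. Statist.*, 18:215–230, 1947.
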